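\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\title{Short Hardness Proofs for Seat Arrangement\\ under B-, S- and W-utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{seat arrangement}, agents occupy the vertices of a graph and judge a seat by their best neighbour (B-utility), by the sum over their neighbours (S-utility), or by their worst neighbour (W-utility). Rodr\'iguez showed that, under each utility, it is NP-hard to find an envy-free, a maximum welfare, or a maximin arrangement, even if preferences are symmetric and either binary or strict. We give a short proof of this theorem, in which one pigeonhole argument replaces the three reductions for envy-freeness under S- and W-utility. In every case except envy-freeness under B-utility with strict preferences, our seat graph is a disjoint union of triangles. We also give short proofs of two of his other results: under B-utility with symmetric preferences, an exchange-stable arrangement can be found in polynomial time; and under S-utility with $1$-dimensional preferences and unique positions, a cycle component with at least four seats rules out envy-freeness.
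\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that a teacher has to draw up a seating plan for a class. Some pupils are content as long as one good friend is beside them. Some mind only the neighbour they like least, and some take every neighbour into account. The teacher would like a plan that makes the class as happy as possible, or at least one in which nobody asks for somebody else's chair. This is the \textsc{seat arrangement} problem of Bodlaender et al.~\cite{bodlaender}, and the three attitudes are called \emph{B-utility}, \emph{W-utility} and \emph{S-utility}, respectively.

Four goals have received most of the attention. One may maximise the total utility (MWA) or the smallest utility (MUA). One may also ask that no agent wants to trade seats with another (envy-freeness, EFA), or only that no two agents both want to trade (exchange stability, STA).

Rodr\'iguez \cite{rodriguez} brought B- and W-utility into this model. His main result is that EFA, MWA and MUA are NP-hard for all three utilities, even under strong restrictions on the preferences and on the graph of seats. The purpose of this paper is to prove that result more simply.

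\subsection{Our contribution}
We prove the following statement, whose terms are defined in Section~\ref{sec:prel}.

\begin{maintheorem}
Under each of B-, S- and W-utility, the problems EFA, MWA and MUA are NP-hard, both for symmetric binary preferences and for symmetric strict preferences. With one exception, this holds even if every component of the seat graph is a triangle. The exception is EFA under B-utility with strict preferences, which is NP-hard even if the preferences are also $1$-dimensional with unique positions and the components are paths of equal size.
\end{maintheorem}

A disjoint union of triangles is planar, has maximum degree $2$, and has only $3$-cycles as components. The Main Theorem therefore contains all six hardness theorems of \cite{rodriguez}, namely Theorems 3--7 and 9 there, with all their restrictions. Table~\ref{tab:summary} shows where each case is proved.

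The proofs in \cite{rodriguez} use a reduction from \textsc{Bin Packing} and three constructions based on \textsc{Partition Into Triangles}. The first has stars of varying sizes, and the second has a cyclic chain of auxiliary agents. The third has $17$-cycles, six levels of valuation, and two triples of enforcing agents. We keep the \textsc{Bin Packing} reduction and dispense with these three constructions. The main step is Theorem~\ref{thm:efSW}. We add \emph{hosts}, agents whom everybody likes, until there are more hosts than tables. Two hosts must then share a table, and anyone with a bad neighbour envies the third agent at that table. This handles S- and W-utility, with binary and with strict preferences, at once. The remaining cases on triangles need no auxiliary agents. From the literature we assume only the hardness of \textsc{Exact Cover by 3-Sets} and of unary \textsc{Bin Packing}.

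\begin{table}[ht]
\centering
\small
\begin{tabular}{llllll}
\hline
Problem & Utility & Preferences & Components & Here & In \cite{rodriguez}\\
\hline
EFA & B & binary & triangles & Thm.~\ref{thm:efB} & Thm.~3\\
EFA & B & strict, $1$-dimensional & equal paths & Thm.~\ref{thm:efB1D} & Thm.~4\\
EFA & S, W & binary or strict & triangles & Thm.~\ref{thm:efSW} & Thms.~5, 6, 7\\
MWA, MUA & B, S, W & binary or strict & triangles & Thm.~\ref{thm:max} & Thm.~9\\
\hline
\end{tabular}
\caption{The cases of the Main Theorem. Preferences are symmetric throughout. The last column lists the theorems of \cite{rodriguez} that each row implies.}
\label{tab:summary}
\end{table}

Independently of the Main Theorem, we shorten the two other long arguments of \cite{rodriguez}. Theorem~\ref{thm:staB} solves STA under B-utility with symmetric preferences by a single greedy rule, in time $O(n^2\log n)$ for $n$ agents rather than $O(n^3)$. Theorem~\ref{thm:none}, on S-utility with $1$-dimensional preferences and unique positions, replaces an induction by the inspection of one swap. We also correct a side result: MUA under B-utility with $1$-dimensional preferences, stated to be NP-hard on paths in \cite[Proposition~2]{rodriguez}, is polynomial on paths, although it is NP-hard on general seat graphs.

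\subsection{Related work}
The closest work is \cite{rodriguez}, and we know of no other proof of its hardness results for B- and W-utility. For S-utility, Bodlaender et al.~\cite{bodlaender} observed that MWA and MUA encode spanning subgraph problems, which is the idea behind Theorem~\ref{thm:max}. They also proved EFA hard on triangles by adding three ``super agents'', who are kept together by valuing each other above everyone else. Our hosts descend from these agents. The preferences in that reduction are neither binary nor strict. We obtain binary preferences by letting counting bring two hosts together, and strict ones by using graphs in which no two triangles share an edge.

McKay, Cseh and Manlove \cite{mckay} had already proved that EFA is hard on triangles under S-utility with symmetric binary preferences, even if each agent likes at most three others. Further hardness results for S-utility are due to Ceylan, Chen and Roy \cite{ceylan}, and to Berriaud, Constantinescu and Wattenhofer \cite{berriaud}. More recently, Glitzner \cite{glitzner} studied a different stability notion based on best neighbours, in a setting where the seat graph may be designed.

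Our other tools are classical. The gadget in Lemma~\ref{lem:triples} is the textbook one for \textsc{Partition Into Triangles} \cite{garey}, with one index shifted in part (b). Part (a) is a case of a theorem of Kirkpatrick and Hell \cite{kirkpatrick}. We claim no novelty for that lemma. Padding a graph with vertices of high degree is a standard device in the study of packings in dense graphs; see for instance \cite{kuhn}. Finally, the proof of Theorem~\ref{thm:staB} is a serial dictatorship argument, a method that Cseh, Fleiner and Harj\'an \cite{cseh} applied to coalitions judged by their best member.

\subsection{Paper outline}
Section~\ref{sec:prel} fixes notation and prepares the problems that we reduce from. Sections~\ref{sec:sta}, \ref{sec:efa} and~\ref{sec:max} treat exchange stability, envy-freeness and the two optimisation problems, and Section~\ref{sec:conc} concludes. The proof of the Main Theorem consists of Lemma~\ref{lem:triples}, Observation~\ref{obs:fav}, and Theorems~\ref{thm:efB}, \ref{thm:efB1D}, \ref{thm:efSW} and~\ref{thm:max}.

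\section{Preliminaries}
\label{sec:prel}
An instance has a set $P$ of $n$ \emph{agents} and a \emph{seat graph} $G$ with $n$ vertices, called \emph{seats}. All preferences in this paper are \emph{symmetric}: two distinct agents $p,q$ value each other at the same real number $f(p,q)$, the \emph{score} of the pair. A \emph{favourite} of $p$ is an agent $q$ that maximises $f(p,q)$. Preferences are
\begin{itemize}
\item \emph{binary} if every score is $0$ or $1$;
\item \emph{strict} if $f(p,q)\neq f(p,r)$ for all distinct $p,q,r$;
\item \emph{$1$-dimensional} if each agent $p$ has a position $l_p\in\mathbb{R}$ and $f(p,q)=D+1-|l_p-l_q|$, where $D$ is the largest distance between two agents. Positions are \emph{unique} if no two coincide.
\end{itemize}
Integer scores can be made strict as follows. For a rational $0<\eta\le 1$, to \emph{perturb by less than $\eta$} is to number the pairs $0,\dots,N-1$ and add $j\eta/N$ to the score of the $j$-th pair. All scores are then distinct.

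An \emph{arrangement} is a bijection $\sigma\colon P\to V(G)$, and agents on adjacent seats are \emph{neighbours}. The \emph{utility} $u_\sigma(p)$ is the maximum (B-utility), the sum (S-utility) or the minimum (W-utility) of $f(p,q)$ over the neighbours $q$ of $p$. It is $0$ if $p$ has no neighbour. Write $\sigma^{p\leftrightarrow q}$ for $\sigma$ with the seats of $p$ and $q$ exchanged. Agent $p$ \emph{envies} $q$ if $u_{\sigma^{p\leftrightarrow q}}(p)>u_\sigma(p)$. The four problems are these.
\begin{itemize}
\item MWA: maximise the \emph{welfare} $\sum_p u_\sigma(p)$.
\item MUA: maximise $\min_p u_\sigma(p)$.
\item EFA: find an \emph{envy-free} arrangement, where nobody envies anybody, if there is one.
\item STA: find an \emph{exchange-stable} arrangement, where no two agents envy each other, if there is one.
\end{itemize}
When $G$ is a disjoint union of triangles, we call its components \emph{tables}.

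We use two NP-complete problems from \cite{garey}. In \textsc{Exact Cover by 3-Sets} we are given a set $X$ and a family of $3$-element subsets of $X$, and we ask whether some subfamily partitions $X$. We may assume that $3$ divides $|X|$ and that every element lies in some set of the family. In unary \textsc{Bin Packing} we are given positive integers $s_1,\dots,s_m,C,K$, written in unary, with $\sum_i s_i=KC$, and we ask whether the $s_i$ can be divided into $K$ groups of sum $C$. This contains the strongly NP-complete problem \textsc{3-Partition}. After tripling $C$ and the $s_i$, we may assume that they are all at least $3$.

It is convenient to turn the first problem into two problems on graphs. A triple of vertices is \emph{connected} if it induces a connected subgraph, that is, if each of its vertices is adjacent to another one of them.

\begin{lemma}
\label{lem:triples}
For a graph $H$ whose order is divisible by $3$, it is NP-hard to decide
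\begin{enumerate}
\item[(a)] whether $V(H)$ can be partitioned into connected triples, even if $H$ has no isolated vertex;
\item[(b)] whether $V(H)$ can be partitioned into triangles, even if no two triangles of $H$ share an edge.
\end{enumerate}
\end{lemma}
\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}. The vertices of $H$ are the elements of $X$ and, for each set $\{x_1,x_2,x_3\}$ of the family, a \emph{gadget} of nine new vertices $a_i,b_i,c_i$, with indices taken modulo $3$. Put $t=0$ for (a) and $t=1$ for (b), and call the following triples \emph{legal}:
\[
\{a_i,b_i,c_i\},\qquad \{x_i,a_i,b_{i+t}\},\qquad \{c_1,c_2,c_3\}.
\]
There are exactly two ways to cover a gadget by disjoint legal triples. If $\{c_1,c_2,c_3\}$ is used, the $a_i$ force the three triples of the second kind, which also cover $x_1,x_2,x_3$. If it is not used, the $c_i$ force the three triples of the first kind, which cover nothing in $X$. So $V(H)$ has a partition into legal triples if and only if an exact cover exists. It remains to choose the edges.

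(a) Join $a_i$ to $x_i$, $b_i$ and $c_i$, and add the path $c_1c_2c_3$. No vertex is isolated, and legal triples are connected. In any partition into connected triples, the leaf $b_i$ lies with $a_i$ and one of $x_i,c_i$. The other triples avoid every $a_i$ and $b_i$, so they are paths $c_1c_2c_3$. Hence all triples of the partition are legal.

(b) Join two vertices if they share a legal triple. The $a_i$ and $b_i$ of a gadget induce a $6$-cycle, and no edge joins two gadgets, so every triangle contains some $c_i$ or some $x\in X$. The vertices adjacent to $c_i$ span only the edges $a_ib_i$ and $c_{i+1}c_{i+2}$. Those adjacent to $x$ span only one edge $a_ib_{i+1}$ for each set in which $x$ occurs as $x_i$. Hence the triangles are exactly the legal triples, and, as $t=1$, no two of these share two vertices.
\end{proof}

\section{Exchange stability (STA)}
\label{sec:sta}
Nothing in this section is needed for the Main Theorem. We begin with W-utility. Here the argument of \cite[Theorem~1]{rodriguez} is already short, and we only record it in compact form.

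\begin{theorem}
\label{thm:staW}
Under W-utility with symmetric preferences, repeatedly swapping two agents who envy each other ends in an exchange-stable arrangement.
\end{theorem}
\begin{proof}
Give each edge of $G$ the score of its two occupants. A swap of $p$ and $q$ affects only the edges at their seats, and the lowest score on those edges strictly rises. Indeed, if neither seat is isolated, that score is the smaller of the utilities of $p$ and $q$. If exactly one is isolated, it goes from negative to positive. Two agents on isolated seats do not envy each other. Thus the nondecreasing list of all edge scores increases lexicographically, and no arrangement recurs.
\end{proof}

For B-utility we keep the idea of \cite{rodriguez} of seating high-scoring pairs first, but apply one rule throughout. Suppose that some agents are already seated. A \emph{move} does one of the following.
\begin{enumerate}
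\item It puts an unseated agent on a free isolated seat. Its \emph{value} is $0$.
\item It puts an unseated agent $p$ on a free seat next to a seated agent $q$. Its value is $f(p,q)$.
\item It puts two unseated agents $p,q$ on adjacent free seats. Its value is $f(p,q)$.
\end{enumerate}
The algorithm starts with all seats free, and makes a move of highest value until everyone is seated.

\begin{theorem}
\label{thm:staB}
Under B-utility with symmetric preferences, this algorithm finds an exchange-stable arrangement. It can be run in time $O(n^2\log n)$, and in time $O(n^2)$ if the pairs are given sorted by score.
\end{theorem}
\begin{proof}
At any stage, call an arrangement a \emph{completion} if it extends the seating made so far. If $\tau$ is a completion and $p$ is unseated, then some available move has value $u_\tau(p)$: seat $p$ as in $\tau$, together with a best neighbour of $p$ in $\tau$ if that neighbour exists and is unseated. In particular the algorithm never gets stuck.

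Let $\sigma$ be the output, and let $p$ be seated no later than $q$, by a move of value $w$. Just before that move both agents were unseated, so $\sigma^{p\leftrightarrow q}$ was a completion. Since $w$ was the highest value available,
\[
u_{\sigma^{p\leftrightarrow q}}(p)\le w\le u_\sigma(p).
\]
So $p$ does not envy $q$, and $\sigma$ is exchange-stable.

A pair offers a move exactly when one of its members is unseated and some completion makes them neighbours. Once this fails, it fails for good. It therefore suffices to scan the pairs once by nonincreasing score, making a move whenever the current pair offers one, and to fill the isolated seats as soon as no positive score is left to scan. We maintain the number of free seats adjacent to each seat, and the number of edges with two free ends. Each pair is then tested in time $O(1)$, and each of the at most $n$ moves takes time $O(n)$.
\end{proof}

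\section{Envy-freeness (EFA)}
\label{sec:efa}
Our reductions show that it is already NP-hard to decide whether an envy-free arrangement exists. Under B-utility there is a simple criterion, which is also used in \cite{rodriguez}.

\begin{observation}
\label{obs:fav}
Under B-utility, if no seat is isolated, an arrangement is envy-free if and only if every agent has a favourite as a neighbour.
\end{observation}
\begin{proof}
An agent next to a favourite cannot improve. If $p$ is next to no favourite, take a favourite $q$ of $p$ and a neighbour $r$ of $q$. Then $r\ne p$, and $p$ envies $r$.
\end{proof}

\begin{theorem}
\label{thm:efB}
Under B-utility, EFA is NP-hard for symmetric binary preferences, even if the seat graph is a disjoint union of triangles.
\end{theorem}
\begin{proof}
Take $H$ as in Lemma~\ref{lem:triples}(a). The agents are its vertices, with score $1$ on edges and $0$ on other pairs. The favourites of an agent are the vertices adjacent to it in $H$. By Observation~\ref{obs:fav}, an arrangement is envy-free if and only if every table holds a connected triple.
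\end{proof}

For strict preferences we follow the reduction of \cite[Theorem~4]{rodriguez}, but change the positions. Those used there can produce ties: three items of size two give $0,1,3,4,6,7$, and $3$ is equally far from $0$ and $6$.

\begin{theorem}
\label{thm:efB1D}
Under B-utility, EFA is NP-hard for strict $1$-dimensional preferences with unique positions, even if the components of the seat graph are paths of equal size. The same holds with cycles or cliques in place of paths.
\end{theorem}
\begin{proof}
Given an instance of unary \textsc{Bin Packing}, take $K$ paths (or cycles, or cliques) of $C$ seats each. Let $n=KC$, cut the list of agents $p_1,\dots,p_n$ into consecutive \emph{blocks} of sizes $s_1,\dots,s_m$, and set
\begin{equation}
\label{eq:pos}
l_{p_j}=i+2^{\,j-n-2}\qquad\text{if $p_j$ is in the $i$-th block.}
\end{equation}
These positions are unique and have $O(n)$ bits. If $p_j$ were midway between distinct agents $p_a$ and $p_b$, comparing fractional parts in $2l_{p_j}=l_{p_a}+l_{p_b}$ would give $2^{j+1}=2^a+2^b$, which is impossible. So preferences are strict.

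Distances are below $1/4$ within a block and above $3/4$ between blocks, and the gaps within a block grow from left to right. Hence the favourite of $p_j$ is $p_{j+1}$ if $p_j$ starts a block, and $p_{j-1}$ otherwise. By Observation~\ref{obs:fav}, an arrangement is envy-free if and only if consecutive members of each block are neighbours. In that case each block lies within one component, which gives a packing. Conversely, given a packing, seat the blocks of each group in order, one after another, along one component.
\end{proof}

We come to the main step. It replaces Theorems 5, 6 and 7 of \cite{rodriguez}.\footnote{It also avoids a gap in the proof of \cite[Theorem~5]{rodriguez}. With the positive perturbations used there, an agent on a leaf of a star envies the agent at its centre under S-utility.}

\begin{theorem}
\label{thm:efSW}
Under S-utility and under W-utility, EFA is NP-hard for symmetric binary preferences and for symmetric strict preferences, even if the seat graph is a disjoint union of triangles.
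\end{theorem}
\begin{proof}
Take $H$ as in Lemma~\ref{lem:triples}(b), with $3k$ vertices. Let $H^+$ be the disjoint union of $H$ and $k+1$ new triangles $\{h_i,h_i',z_i\}$. The agents are the vertices of $H^+$, so there are $2k+1$ tables. The $2k+2$ agents $h_i,h_i'$ are the \emph{hosts}. Two agents are \emph{friends} if they are adjacent in $H^+$ or at least one of them is a host. The scores are as follows, and in the strict case we then perturb them by less than $1/2$.
\[
\begin{array}{l|ccc}
 & \text{adjacent in }H^+ & \text{other friends} & \text{not friends}\\
\hline
\text{binary case} & 1 & 1 & 0\\
\text{strict case} & 3 & 2 & 0
\end{array}
\]
Having two friends as neighbours is strictly better than having a non-friend as a neighbour. This is clear in the binary case. In the strict case we compare at least $2$ with less than $0.5$ under W-utility, and at least $4$ with less than $3.5+0.5$ under S-utility.

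Suppose that an arrangement is envy-free. There are more hosts than tables, so two hosts share a table. An agent with a non-friend as a neighbour would sit elsewhere, and would envy the third occupant of that table. Hence every table holds three mutual friends. The only friends of $z_i$ are the hosts, so each $z_i$ sits with two hosts, and this uses up all the hosts. The other tables partition $V(H)$ into triangles.

Conversely, suppose that $V(H)$ has a partition into triangles. Give a table to each of these and to each new triangle. In the binary case everyone has the highest possible utility, so consider the strict case. Every agent has W-utility at least $3$ and S-utility at least $6$, and a swap within a table changes nothing. If $p$ moves to another table, its new neighbours $q,r$ already lie in a triangle of $H^+$ without $p$. No two triangles of $H^+$ share an edge, so $p$ is not adjacent in $H^+$ to both $q$ and $r$. Its W-utility would thus be less than $2.5$, and its S-utility less than $3.5+2.5=6$. So the arrangement is envy-free.
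\end{proof}

We end the section with the impossibility result \cite[Theorem~8]{rodriguez}. The argument for paths is the one given there. For cycles, one swap next to the rightmost agent is enough.

\begin{theorem}
\label{thm:none}
Under S-utility with $1$-dimensional preferences and unique positions, no arrangement is envy-free if some component of the seat graph is a path with at least three vertices or a cycle with at least four.
\end{theorem}
\begin{proof}
Scores are positive, so the agent at an end of such a path envies its neighbour. On such a cycle, let $z$ be the occupant with the largest position. Name its neighbours $a$ and $b$ so that $l_b<l_a$, and let $c$ be the other neighbour of $a$. The agents $b,z,a,c$ are distinct and sit in this order. If $z$ and $a$ swap, they remain neighbours, while $z$ trades $b$ for $c$ and $a$ trades $c$ for $b$. If $l_b<l_c<l_z$, then $z$ gains. Otherwise $l_c<l_b<l_a$, and $a$ gains.
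\end{proof}

\section{Maximum welfare (MWA) and maximin (MUA) arrangements}
\label{sec:max}
For the optimisation problems, the graphs of Lemma~\ref{lem:triples} can be used as they stand.

\begin{theorem}
\label{thm:max}
Under each of B-, S- and W-utility, MWA and MUA are NP-hard for symmetric binary preferences and for symmetric strict preferences, even if the seat graph is a disjoint union of triangles.
\end{theorem}
\begin{proof}
Take $H$ from Lemma~\ref{lem:triples}(a) for B-utility, and from Lemma~\ref{lem:triples}(b) otherwise. The $n$ agents are its vertices, with score $1$ on edges and $0$ on other pairs. Let $\theta=2$ for S-utility and $\theta=1$ otherwise. Every utility is an integer no larger than $\theta$, and all utilities equal $\theta$ exactly when the tables form a partition of the kind sought in the lemma. So that partition exists if and only if some arrangement has minimum utility at least $\theta$, and also if and only if some arrangement has welfare at least $n\theta$.

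For strict preferences, perturb by less than $1/(2n)$. Each utility grows by an amount in $[0,1/n)$. The minimum utility and the welfare were integers and grow by less than $1$, so the same arrangements meet the two thresholds.
\end{proof}

Theorems~\ref{thm:efB}, \ref{thm:efB1D}, \ref{thm:efSW} and~\ref{thm:max} together prove the Main Theorem.

We close with the $1$-dimensional versions of these two problems under B-utility. Both are stated to be NP-hard on paths of equal size in \cite[Proposition~2]{rodriguez}. We recover this for MWA, but for MUA we need a general seat graph.

\begin{proposition}
\label{prop:1D}
Under B-utility with strict $1$-dimensional preferences and unique positions, MWA is NP-hard even on the seat graphs of Theorem~\ref{thm:efB1D}, and MUA is NP-hard on arbitrary seat graphs.
\end{proposition}
\begin{proof}
In the instance of Theorem~\ref{thm:efB1D}, the welfare reaches $\sum_p\max_{q\ne p} f(p,q)$ exactly when everyone is next to a favourite, which is possible exactly when a packing exists.

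For MUA, let the seat graph be $H$ from Lemma~\ref{lem:triples}(a), and position the agents by \eqref{eq:pos} in blocks of three. An agent has utility at least $D+3/4$ exactly when it has a neighbour from its own block. This holds for all agents exactly when every block occupies a connected triple.
\end{proof}

The argument for MUA on paths in \cite{rodriguez} overlooks that a block of four can meet the threshold when seated as two separate pairs. Unless $\mathrm{P}=\mathrm{NP}$ it cannot be repaired, as one sees by the familiar device of cutting paths into pieces of two or three vertices (compare \cite{glitzner}).

\begin{observation}
\label{obs:mua}
Under B-utility with $1$-dimensional preferences, MUA is solvable in polynomial time if every component of the seat graph is a path with at least two vertices.
\end{observation}
\begin{proof}
For each distance $\delta$ between two agents, we test whether everyone can have a neighbour within distance $\delta$, and we keep the least $\delta$ that passes. Sort the agents by position, and cut the list into \emph{groups} at the gaps larger than $\delta$. We claim that the test passes if and only if the path sizes and the group sizes can all be written as sums of $2$s and $3$s, with the same total number of $3$s for the paths as for the groups.

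Given such sums, the numbers of $2$s agree as well. Cut the paths and the groups into consecutive runs accordingly, and seat each run of agents, in order, on a run of seats of the same size. Conversely, given an arrangement that passes, keep the edges whose occupants are within distance $\delta$. What remains of $G$ consists of paths with at least two vertices. Cut these into runs of two or three. The occupants of each run belong to one group, which gives the sums.

The attainable totals of $3$s on each side, and sums attaining them, are found by dynamic programming over the sizes, all of which are at most $n$.
\end{proof}

\section{Conclusion}
\label{sec:conc}
For symmetric binary or symmetric strict preferences, tables of three account for seventeen of the eighteen cases of the Main Theorem, and bin packing accounts for the last. Under S- and W-utility two facts do the work. A surplus of hosts makes every badly seated agent envious, and edge-disjoint triangles leave a well seated agent with nothing to envy.

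Our hosts like every agent, so Theorem~\ref{thm:efSW} says nothing about instances in which each agent has only a bounded number of non-zero scores; for S-utility these are treated in \cite{ceylan,mckay}. We also leave open the question, raised in \cite{rodriguez}, of whether an exchange-stable arrangement can be found in polynomial time under W-utility with symmetric preferences.

\end{document}
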